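\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vme}{v^{\text{\tiny\it ME}}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Minimax Monte Carlo sampling for marginal game values\\ and group explainers with coalition structure}
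\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Game-theoretic explanations of a black-box model are usually estimated from a limited number $q$ of model calls. We determine the smallest worst-case mean squared error that any adaptive randomized algorithm can reach with this budget. For continuous predictors, every linear explainer of the marginal game and every $q$, this error is within a factor of $3$ of the value of a convex program, whose solution gives a non-adaptive sampling algorithm. Once $q$ is large compared with the number $n$ of predictors, we obtain the exact leading constant, which is $\pi^2 n$ asymptotically for Shapley values of bounded models. We also treat empirical marginal games, and find the optimal dependence on the confidence level. For Shapley values the latter reduces the best known query bound from $O(n\eps^{-2}\log(1/\delta))$ to $O(\eps^{-2}(n+\log(1/\delta)))$. Explicit optimal rates are given for Owen and two-step Shapley values under an arbitrary partition.
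\end{abstract}

{\small {\bf keywords}: ML interpretability, coalitional values, Monte Carlo sampling, minimax risk, query complexity}

\section{Introduction}

When a Machine Learning (ML) model informs a decision such as the approval of a loan, its user often has to report how much each predictor contributed to the output. A common way to do so, going back to the value of Shapley \cite{Shapley}, is to let the predictors play a cooperative game \cite{Strumbelj,LundbergLee}. For a model $f:\R^n\to\R$, a predictor vector $X$ and an observation $x^*$, the marginal game is
\[
\vme(S)=\E[f(x^*_S,X_{-S})],\qquad S\subseteq N=\{1,\dots,n\}.
\]
The Shapley and Banzhaf values, their quotient versions, and coalitional values such as the Owen value are all linear in the game. That is, they have the form
\begin{equation}\label{explainer}
h(f)=\sum_{S\subseteq N}a_S\,\vme(S)\in\R^d
\end{equation}
with known vectors $a_S$. The sum has exponentially many terms and each is an integral, so in practice it is sampled.

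Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan \cite{KMFR}, building on \cite{Castro,Strumbelj}, sample coalitions and background observations jointly. They prove that, for game values, quotient values and coalitional values with probability weights, $K$ iterations estimate one coordinate with mean squared error $O(K^{-1})$. A vector of $n$ attributions then costs $2nK$ model calls.

Later work reuses each evaluation for all coordinates. For semivalues of games bounded by $1$, the best worst-case guarantees we know of are those of Li, Yu and Low \cite{Adalina}. For the Shapley value they give a mean squared Euclidean error of about $\pi^2n/q$ from $q$ queries, and accuracy $\eps$ with probability $1-\delta$ from $O(n\eps^{-2}\log(1/\delta))$ queries. Their sampling law is the best within a family of unbiased estimators. This leaves open how much can be gained by bias, regression, fitted surrogates or adaptive choice of the evaluation points.

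In this paper we answer that question for all explainers \eqref{explainer}. Let $R(q)$ be the least worst-case mean squared error over all algorithms that make $q$ model calls. The worst case is taken over a class of models specified by moments of order $p\ge2$, such as the bounded models or the classes of \cite{KMFR}. We prove the following.

\begin{itemize}
\item[($i$)] For continuous, arbitrarily dependent predictors and every $q\ge1$,
\[
\tfrac13\,\Phi(q)\le R(q)\le\Phi(q),\qquad
\frac{L^2}{(\sqrt q+\sqrt{2d})^2}\le R(q)\le\frac{L^2}{q}.
\]
Here $\Phi(q)$ is the value of a convex program, and $L$ is explicit; for bounded models $L=\sum_{S\ne N}\|a_S\|$. See Theorem \ref{thm::main}. At the same number of model calls, this lowers the bound of \cite[Theorem 3.1]{KMFR} by a factor of at least $4n$, and the new bound is optimal up to a factor $(1+K^{-1/2})^2$; see Corollary \ref{cor::compare}.

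\item[($ii$)] For empirical marginal games, which include arbitrary games given by exact value queries, a similar characterization holds up to absolute factors in the error and the budget; see Theorem \ref{thm::empirical}.

\item[($iii$)] For bounded models and continuous predictors, the least squared error achievable with probability $1-\delta$ is of order $\Phi(q)+\Phi(0)\min\{1,\log(1/\delta)/q\}$; see Theorem \ref{thm::confidence}. The upper bound holds for any predictors. In particular, $O(\eps^{-2}(n+\log(1/\delta)))$ queries suffice for the Shapley value of any bounded game.

\item[($iv$)] We compute the rates for bounded models. They are $n/(n+q)$ for the Shapley value, and $mn/(n+q)$ for the Owen and two-step Shapley values with $m$ equal groups of size at least two. For the Shapley value with exact value queries the rate is $(n-\log_2q)/(n+q)$. See Corollaries \ref{cor::shapley}--\ref{cor::exact}, which also cover unequal groups and give leading constants.
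\end{itemize}

\noindent{\bf Structure of the paper}. Section \ref{sec::prelim} defines the model classes and the algorithms, and reviews earlier results. Section \ref{sec::main} constructs the sampling scheme and proves the three general theorems. Section \ref{sec::examples} works out the examples. The results we quote are stated in the Appendix.

\section{Preliminaries}\label{sec::prelim}

\subsection{Notation and hypotheses}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants only, and $\sim$ means that a ratio tends to $1$.

The observation $x^*$ and the law $P_X$ are fixed. Let $\mu_S$ be the law of $(x^*_S,X_{-S})$, so that $\vme(S)=\int f\,d\mu_S$. Our lower bounds use one of two hypotheses.
\begin{itemize}
\item[\bf(A1)] The distribution of each $X_i$ has no atoms.
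\item[\bf(A2)] $P_X$ has finite support, for instance it is the empirical law of a background dataset.
\end{itemize}
The notation for (A2) is set up in Section \ref{sec::empirical}. Elsewhere, $\Omega$ is the family of proper subsets of $N$, and the prediction $\vme(N)=f(x^*)$ that is being explained is regarded as known.

\begin{definition}
A moment set is a compact convex set $\cT\subset[0,\infty)^\Omega$ that contains a strictly positive vector $t^0$, and such that $0\le t'\le t\in\cT$ implies $t'\in\cT$. For $2\le p\le\infty$ put
\[
\cF_p(\cT)=\big\{f \text{ Borel}:\ (\|f\|^2_{L^p(\mu_S)})_{S\in\Omega}\in\cT\big\}.
\]
\end{definition}

The \emph{box} $\cT=[0,1]^\Omega$ with $p=\infty$ gives the models bounded by $1$. The bounds of \cite{KMFR} are stated in terms of $\nu^{(p)}_{x^*}(f)=\sum_{S\subseteq N}\|f\|^p_{L^p(\mu_S)}$. The class $\{\nu^{(p)}_{x^*}\le1\}$ lies in $\cF_p(\cT)$ for $\cT=\{t\ge0:\sum_S t_S^{p/2}\le1\}$, and it contains every member of $\cF_p(\cT)$ that vanishes at $x^*$. The models in our lower bounds under (A1) vanish at $x^*$, so Theorem \ref{thm::main} applies to this class as well.

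\begin{definition}
An algorithm knows $P_X$, $x^*$, the class and the explainer. It evaluates $f$ at points of $\R^n$, one at a time, and returns a vector $\hat h$. The points, the decision to stop and the output may be any measurable functions of a random seed and the values seen so far. For real $q>0$,
\[
R(q)=\inf_{\hat h}\ \sup_{f\in\cF_p(\cT)}\E\|\hat h-h(f)\|^2,
\]
where the infimum is over algorithms that make at most $q$ calls in expectation on each $f$ in the class.
\end{definition}

The algorithms we construct always respect their budget, not only in expectation.

\subsection{Game-theoretic explainers in matrix form}

Let $H$ be the matrix with columns $a_S$, $S\in\Omega$, and let $v=(\vme(S))_{S\in\Omega}$. Then $h(f)=a_Nf(x^*)+Hv$. The game values of \cite{KMFR} are
\begin{equation}\label{gamevalue}
h_i=\sum_{S\subseteq N\setminus\{i\}}w_i(S)\big(v(S\cup\{i\})-v(S)\big),\qquad w_i\ge0,\quad \sum_Sw_i(S)=1.
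\end{equation}
The $i$-th entry of $a_S$ is then $w_i(S\setminus\{i\})$ if $i\in S$, and $-w_i(S)$ otherwise. The Shapley value $\varphi[N,v]$ has weights $w(S,N)=|S|!(n-|S|-1)!/n!$.

Let $\cP=\{S_1,\dots,S_m\}$ be a partition of $N$. Put $s_j=|S_j|$, $M=\{1,\dots,m\}$, $Q_A=\bigcup_{j\in A}S_j$ and $v^\cP(A)=v(Q_A)$. For $i\in S_j$, the Owen value \cite{Owen} and the two-step Shapley value \cite{Kamijo} are
\begin{align*}
Ow_i&=\sum_{A\subseteq M\setminus\{j\}}\ \sum_{T\subseteq S_j\setminus\{i\}}w(A,M)\,w(T,S_j)\big(v(Q_A\cup T\cup\{i\})-v(Q_A\cup T)\big),\\
TSh_i&=\varphi_i[S_j,v]+\tfrac1{s_j}\big(\varphi_j[M,v^\cP]-v(S_j)+v(\varnothing)\big),
\end{align*}
where the second is applied to the centered game $v-v(\varnothing)$. In Section \ref{sec::main} the matrix $H$ is arbitrary. Thus quotient values, interaction indices and the attribution of a single predictor ($d=1$) are covered too.

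\subsection{Relevant works}

Sampling $S$ with probability proportional to $\|a_S\|$ appears, for Shapley values and semivalues, in \cite{OFA,Chen,Witter,Adalina}. For semivalues of bounded games the unbiased bound $L^2/q$ is contained in \cite{Adalina}; what we add to it is the matching lower bound. Musco and Witter \cite{MuscoWitter} bound the error of a regression estimator by the residual of an additive fit, and Liu et al.\ \cite{EASE} optimize the first-order error of surrogate-adjusted estimators. Such guarantees depend on the individual game and can be smaller than a worst-case bound on favorable games. Uribarri and Matakos \cite{Uribarri} prove query lower bounds for computing Shapley values exactly. We are not aware of earlier matching lower bounds for approximating the vector of attributions.

For a single integral of a bounded function, the optimal root mean squared error $1/(1+\sqrt q)$ is due to Math\'e \cite{Mathe}; see \cite{Aronow} for unbiased estimation of a finite population total. For vectors of means the role of adaptivity is delicate. Heinrich \cite{Heinrich} showed that it can reduce the error by a power of the budget when the error norm is not Euclidean.

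Our method has several sources. Juditsky and Nemirovski \cite{JN} design linear estimators by semidefinite programming and obtain a Gaussian prior from the dual solution. They prove optimality up to a logarithmic factor for a fixed Gaussian observation scheme. Chen, Valiant and Valiant \cite{CVV} use a related program for a scalar mean under a given sampling law. Passing correlated Gaussians through a bounded odd function is familiar from work on Grothendieck's inequality \cite{Rietz,Nesterov}, and the integration by parts below is that of the van Trees inequality \cite{GillLevit}. We combine these ideas so that the Fisher information collected by an arbitrary adaptive algorithm defines a feasible point of the same program that describes linear sampling.

\section{Optimal Monte Carlo sampling for game values}\label{sec::main}

\subsection{Sampling for marginal linear explainers}

We sample an index from a probability vector $\rho$ on $\Omega$, and allow the columns $a_\om$ of $H$ to be replaced by the columns $b_\om$ of another matrix $B$. Call $(B,\rho)$ \emph{admissible} if $b_\om=0$ whenever $\rho_\om=0$, and read $0/0$ as $0$.

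\begin{definition}
Let $\cC$ be the compact convex set of positive semidefinite $\Omega\times\Omega$ matrices whose diagonal lies in $\cT$. For $q>0$ set
\begin{align}
F_q(H,B,\rho;\Sigma)&=\tr\big((H-B)\Sigma(H-B)^\top\big)+\frac1q\sum_{\om}\Sigma_{\om\om}\frac{\|b_\om\|^2}{\rho_\om},\label{F}\\
\Phi_H(q)&=\min_{(B,\rho)\text{ admissible}}\ \max_{\Sigma\in\cC}F_q(H,B,\rho;\Sigma).\label{Phi}
\end{align}
Also set
\[
\Phi_H(0)=\max_{\Sigma\in\cC}\tr(H\Sigma H^\top),\qquad L_H=\max_{t\in\cT}\sum_\om\sqrt{t_\om}\,\|a_\om\|.
\]
\end{definition}

The admissible pairs form a convex set, and $F_q$ is jointly convex in $(H,B,\rho)$ and linear in $\Sigma$. The minimum in \eqref{Phi} is attained. Indeed, the objective, extended by $+\infty$ to inadmissible pairs, is lower semicontinuous, and the choice $\Sigma=\diag(t^0)$ shows that its sublevel sets are bounded. We will often use that if $\Sigma$ is the Gram matrix of vectors $c_\om$, then
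\begin{equation}\label{gram}
\tr\big((H-B)\Sigma(H-B)^\top\big)=\Big\|\sum_\om(a_\om-b_\om)c_\om^\top\Big\|_F^2 .
\end{equation}

\begin{algorithm}[ht]
\KwIn{Observation $x^*$, model $f$, budget $q$, admissible pair $(B,\rho)$.}
\KwOut{MC estimate $\hat h$ of $h(f)$.}
\For{$k$ in $\{1,\dots,q\}$}{
Draw $S\sim\rho$ and, independently, $x\sim P_X$\;
$Y_k:=b_S\,f(x^*_S,x_{-S})/\rho_S$\;}
\Return{$\hat h:=a_Nf(x^*)+\frac1q\sum_kY_k$\;}
\caption{Monte Carlo sampling for linear explainers}\label{algo}
\end{algorithm}

\begin{lemma}\label{lmm::upper}
For any $P_X$ and any $f\in\cF_p(\cT)$, Algorithm \ref{algo} satisfies $\E\|\hat h-h(f)\|^2\le\max_{\Sigma\in\cC}F_q(H,B,\rho;\Sigma)$.
\end{lemma}

\begin{proof}
Let $t_S=\int f^2d\mu_S$. Since $p\ge2$, we have $t\in\cT$. The $Y_k$ are independent, with mean $Bv$ and $\E\|Y_k\|^2=\sum_St_S\|b_S\|^2/\rho_S$. Hence the error is at most $\|(H-B)v\|^2+\E\|Y_1\|^2/q$. This is at most $F_q$ evaluated at $\Sigma=vv^\top+\diag(t_S-v_S^2)\in\cC$.
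\end{proof}

\begin{lemma}\label{lmm::props}
The function $\Phi_H$ is homogeneous of degree two in $H$ and has the following properties.
\begin{itemize}
\item[(i)] $\Phi_H(q)$ is nonincreasing, $q\Phi_H(q)$ is nondecreasing, and $\Phi_H(q)\to\Phi_H(0)$ as $q\downarrow0$.
\item[(ii)] If $\|V\|\le1$ and $D$ is diagonal with entries in $[0,1]$, then $\Phi_{VHD}\le\Phi_H$.
\item[(iii)] If $r\ge\max\{1,\rank H\}$, then $L_H^2/(r+q)\le\Phi_H(q)\le L_H^2/q$.
\item[(iv)] For the box, $\max_{\Sigma\in\cC}F_q(H,B,\rho;\Sigma)=\Phi_{H-B}(0)+\frac1q\sum_\om\|b_\om\|^2/\rho_\om$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Monotonicity is read off from \eqref{F}, and $B=0$ gives $\Phi_H(q)\le\Phi_H(0)$. An optimal $B$ therefore has $\sum_\om t^0_\om\|b_\om\|^2\le q\Phi_H(0)$. So $B\to0$ as $q\downarrow0$, and $\Phi_H(q)\ge\Phi_{H-B}(0)\to\Phi_H(0)$.

(ii) We have $F_q(VHD,VBD,\rho;\Sigma)\le F_q(H,B,\rho;D\Sigma D)$ and $D\Sigma D\in\cC$.

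(iii) For the upper bound take $B=H$. Theorem \ref{thm::fan} and the Cauchy--Schwarz inequality give
\[
\inf_\rho\max_{t\in\cT}\sum_\om\frac{t_\om\|a_\om\|^2}{\rho_\om}=\max_{t\in\cT}\inf_\rho\sum_\om\frac{t_\om\|a_\om\|^2}{\rho_\om}=L_H^2 .
\]
For the lower bound let $t$ attain $L_H$. Put $c_\om=\sqrt{t_\om}\,a_\om/\|a_\om\|$, with $c_\om=0$ if $a_\om=0$, and let $\Sigma\in\cC$ be their Gram matrix. Given $(B,\rho)$, put $\beta=\sum_\om\langle b_\om,c_\om\rangle$. The matrix on the right of \eqref{gram} has rank at most $r$ and trace $L_H-\beta$, so the first term of $F_q$ is at least $(L_H-\beta)^2/r$. By Cauchy--Schwarz the second is at least $\beta^2/q$. Their sum is at least $L_H^2/(r+q)$.

(iv) Raising the diagonal of $\Sigma$ to $1$ keeps it in $\cC$ and decreases neither term.
\end{proof}

We next bound all algorithms from below in a finite problem, in which each index $\om$ carries $J$ unknown signs. The limit $J\to\infty$ will give the marginal game, and $J=1$ the empirical one. For $\lambda\in[0,1]^\Omega$, let $H_\lambda$ be the matrix with columns $(1-\lambda_\om)a_\om$.

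\begin{lemma}\label{lmm::key}
Fix an integer $J\ge1$ and reals $q,\tau>0$. Consider the arrays $y_{\om l}=\sqrt{t_\om}\,\xi_{\om l}$, where $t\in\cT$ and $\xi\in\{-1,1\}^{\Omega\times\{1,\dots,J\}}$, and put $h(y)=J^{-1}\sum_{\om,l}a_\om y_{\om l}$. Suppose that on each such array an adaptive randomized algorithm reads at most $q$ entries in expectation and has $\E\|\hat h-h(y)\|^2\le R<\infty$. Then
\[
R\ge\frac{\tau}{1+2\tau}\,\inf_{\lambda\in\Lambda}\Phi_{H_\lambda}(\tau q),\qquad
\Lambda=\Big\{\lambda\in[0,1]^\Omega:\ \sum_\om\lambda_\om\le\frac{q\sqrt{1+2\tau}}{J}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the covariance.} Denote the infimum by $\phi$. The function $F_{\tau q}(H_\lambda,B,\rho;\Sigma)$ is convex in $(\lambda,B,\rho)$ and linear in $\Sigma$. By Theorem \ref{thm::fan}, there is a single $\Sigma^*\in\cC$ at which it is at least $\phi$ for all $(\lambda,B,\rho)$. Fix $\eta\in(0,1)$ and put $\Sigma=(1-\eta)\Sigma^*+\eta\diag(t^0)$. Its diagonal $t\in\cT$ is strictly positive, and
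\begin{equation}\label{saddle}
F_{\tau q}(H_\lambda,B,\rho;\Sigma)\ge(1-\eta)\phi\qquad\text{for all $\lambda\in\Lambda$ and admissible $(B,\rho)$.}
\end{equation}
Write $\Sigma$ as the Gram matrix of $\sqrt{t_\om}\,u_\om$, with unit vectors $u_\om\in\R^\Omega$.

\emph{Step 2: the prior.} Let $Z$ be standard Gaussian in $\R^\Omega$, with density $\gamma$, and put $g_\om=\sqrt\tau\langle u_\om,Z\rangle$. Given $Z$, draw the signs independently with
\[
\PP(\xi_{\om l}=\pm1\mid Z)=\frac{e^{\pm g_\om}}{2\cosh g_\om}.
\]
Their conditional mean is $\tanh g_\om$ and their conditional variance is $\sech^2g_\om$. The number $\alpha=\E\sech^2g_\om$ does not depend on $\om$. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{alpha}
\alpha\ge\E e^{-g_\om^2}=(1+2\tau)^{-1/2}.
\end{equation}
Run the algorithm on this random array with an independent seed. We may assume that it reads no entry twice. Let $\mathcal R$ be the set of entries it reads, and define
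\[
k_\om=\E\Big[\sech^2(g_\om)\sum_{l}\mathbf 1\{(\om,l)\in\mathcal R\}\Big],\qquad\lambda_\om=\frac{k_\om}{J\alpha}.
\]
Then $k_\om\le J\alpha$ and $\sum_\om k_\om\le q$. With \eqref{alpha} this shows that $\lambda\in\Lambda$.

\emph{Step 3: the information inequality.} For almost every seed the algorithm is a finite decision tree in the signs. Each leaf is an event that prescribes the signs on a set $\mathcal R$ and places no condition on the others. For a fixed seed, the joint density of $Z$ and the leaf is therefore
\[
\mathsf p(z)=\gamma(z)\prod_{(\om,l)\in\mathcal R}\frac{e^{\xi_{\om l}g_\om(z)}}{2\cosh g_\om(z)},
\]
and its logarithmic gradient at $Z$ is
\[
W=-Z+\sqrt\tau\sum_{(\om,l)\in\mathcal R}(\xi_{\om l}-\tanh g_\om)\,u_\om .
\]
Given $Z$ and the seed, the terms of this sum, listed in the order of reading and padded with zeros, are martingale differences. Consequently
\[
\E[WW^\top]=G:=I+\tau\sum_\om k_\om u_\om u_\om^\top .
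\]
Let $\psi$ be the conditional expectation of $h(y)$ given $Z$, the seed and the leaf. It is obtained from $h(y)$ by replacing each unread sign $\xi_{\om l}$ with $\tanh g_\om$. On a fixed leaf $\hat h$ is constant, while $\psi$ is a bounded smooth function of $z$ with bounded Jacobian $D\psi$. Integration by parts gives $\int(\hat h-\psi)(\nabla\mathsf p)^\top dz=\int D\psi\,\mathsf p\,dz$. Summing over the leaves and averaging over the seed,
\[
\E\big[(\hat h-h(y))W^\top\big]=\E\big[(\hat h-\psi)W^\top\big]=\E[D\psi]
=\sqrt\tau\sum_\om\Big(\alpha-\frac{k_\om}{J}\Big)\sqrt{t_\om}\,a_\om u_\om^\top=\alpha\sqrt\tau\,\Gamma,
\]
where $\Gamma=\sum_\om(1-\lambda_\om)\sqrt{t_\om}\,a_\om u_\om^\top$. Expanding $0\le\E\|\hat h-h(y)-\alpha\sqrt\tau\,\Gamma G^{-1}W\|^2$, we obtain
\begin{equation}\label{vantrees}
R\ge\E\|\hat h-h(y)\|^2\ge\alpha^2\tau\,\tr(\Gamma G^{-1}\Gamma^\top).
\end{equation}

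\emph{Step 4: a feasible point.} Choose a probability vector $\rho$ with $\rho_\om\ge k_\om/q$ for all $\om$, and set
\[
b_\om=\tau k_\om t_\om^{-1/2}\,\Gamma G^{-1}u_\om .
\]
This pair is admissible. By \eqref{gram}, the first term of $F_{\tau q}(H_\lambda,B,\rho;\Sigma)$ equals
\[
\|\Gamma-\Gamma G^{-1}(G-I)\|_F^2=\tr(\Gamma G^{-2}\Gamma^\top).
\]
The second term is at most
\[
\tau\sum_\om k_\om\|\Gamma G^{-1}u_\om\|^2=\tr\big(\Gamma G^{-1}(G-I)G^{-1}\Gamma^\top\big).
\]
These two traces add up to $\tr(\Gamma G^{-1}\Gamma^\top)$, which by \eqref{saddle} is therefore at least $(1-\eta)\phi$. Insert this and \eqref{alpha} in \eqref{vantrees}, and let $\eta\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm::main}
Suppose (A1) holds. Let $\cT$ be a moment set, $2\le p\le\infty$, and let $H$ have rank $r\ge1$. For every integer $q\ge1$,
\begin{equation}\label{main}
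\frac13\,\Phi_H(q)\le R(q)\le\Phi_H(q)\qquad\text{and}\qquad
\frac{L_H^2}{(\sqrt q+\sqrt{2r})^2}\le R(q)\le\frac{L_H^2}{q}.
\end{equation}
The upper bounds are achieved by Algorithm \ref{algo} and hold without (A1).
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas \ref{lmm::upper} and \ref{lmm::props}(iii).

For $S\in\Omega$, let $U_S$ be the set of $z\in\R^n$ with $\{i:z_i=x_i^*\}=S$. These sets partition $\R^n\setminus\{x^*\}$, and (A1) gives $\mu_S(U_S)=1$. Using quantiles of one predictor $X_i$ with $i\notin S$, cut $U_S$ into $J$ cells of $\mu_S$-measure $1/J$. To an array $y$ as in Lemma \ref{lmm::key}, assign the model $f_y$ that equals $y_{Sl}$ on the $l$-th cell of $U_S$ and vanishes at $x^*$. Then $\|f_y\|^2_{L^p(\mu_S)}=t_S$, so $f_y\in\cF_p(\cT)$. Moreover $h(f_y)=h(y)$, and any call to $f_y$ can be answered by reading at most one entry of $y$. Thus Lemma \ref{lmm::key} applies to every algorithm in the definition of $R(q)$.

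Every $\lambda\in\Lambda$ has entries at most $\eta_J=q\sqrt{1+2\tau}/J$. When $\eta_J<1$, Lemma \ref{lmm::props}(ii) gives $\Phi_{H_\lambda}\ge(1-\eta_J)^2\Phi_H$. Letting $J\to\infty$, we get
\begin{equation}\label{tau}
R(q)\ge\frac{\tau}{1+2\tau}\,\Phi_H(\tau q)\qquad\text{for all real }q,\tau>0.
\end{equation}
The choice $\tau=1$ is the first lower bound. By Lemma \ref{lmm::props}(iii), the right side of \eqref{tau} is at least $L_H^2/(q+2r+2\tau q+r/\tau)$, and $\tau=\sqrt{r/(2q)}$ gives the second.
\end{proof}

For a game value \eqref{gamevalue} put $\bar w_i=\max_Sw_i(S)$. The proof of \cite[Theorem 3.1]{KMFR}, summed over the predictors, bounds the mean squared error after $2nK$ model calls by $4K^{-1}\nu^{(2)}_{x^*}(f)\sum_i\bar w_i$.

\begin{corollary}\label{cor::compare}
Let $h$ be as in \eqref{gamevalue} and $q=2nK$. For any $P_X$, Algorithm \ref{algo} with $B=H$ and $\rho_S\propto\|a_S\|^2$ is unbiased and satisfies
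\[
\E\|\hat h-h(f)\|^2\le\frac{\|H\|_F^2}{2nK}\,\nu^{(2)}_{x^*}(f)\le\frac{\nu^{(2)}_{x^*}(f)}{nK}\sum_i\bar w_i .
\]
Under (A1), no algorithm with this budget improves the first bound on $\{\nu^{(2)}_{x^*}\le1\}$ by more than a factor $(1+K^{-1/2})^2$.
\end{corollary}

\begin{proof}
Here $\E\|Y_1\|^2\le\|H\|_F^2\,\nu^{(2)}_{x^*}(f)$ and $\|H\|_F^2\le2\sum_{i,S}w_i(S)^2\le2\sum_i\bar w_i$. For $\cT=\{t\ge0:\sum_St_S\le1\}$ we have $L_H=\|H\|_F$. Apply \eqref{main} with $r\le n$.
\end{proof}

\begin{remark}\rm
Like the theorems of \cite{KMFR}, Theorem \ref{thm::main} concerns the error at a given $x^*$. The hard models are finite decision trees that depend on $x^*$, and we claim no lower bound for the error integrated over $x^*$. Cost is measured in model calls: Algorithm \ref{algo} draws a new background observation for each call, whereas \cite{KMFR} share $K$ observations among the predictors. We do not treat $p<2$.
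\end{remark}

\subsection{Sampling for empirical marginal values}\label{sec::empirical}

Suppose (A2) holds. We now let $\Omega$ be the finite set of points of $\R^n$ charged by some $\mu_S$, $S\subseteq N$, and let $H$ have the columns $a_\om=\sum_Sa_S\,\mu_S(\{\om\})$. Then $h(f)=\sum_\om a_\om f(\om)$. Given a moment set $\cT$ on this $\Omega$, define $R(q)$ over the class $\{f:(f(\om)^2)_\om\in\cT\}$, counting every call. The bounded models and the classes $\{\nu^{(p)}_{x^*}\le1\}$, $p\ge2$, are again of this form. Algorithm \ref{algo} now averages $b_\om f(\om)/\rho_\om$ over draws $\om\sim\rho$, and Lemma \ref{lmm::upper} holds with the same proof.

The new feature is that one call settles a term completely. It is thus useful to evaluate some set $E\subseteq\Omega$ in full and to sample the rest, as is done for the heaviest coalitions in \cite{SHAPIQ}. Let $H_{-E}$ be $H$ with the columns in $E$ set to zero.

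\begin{theorem}\label{thm::empirical}
Suppose (A2) holds. For every moment set, every $H$ and every integer $q\ge1$,
\[
R(5q)\le\min_{|E|\le4q}\Phi_{H_{-E}}(q)\le12\,R(q),
\]
and the first inequality is achieved by a non-adaptive linear algorithm. For the box, $r\ge\max\{1,\rank H\}$ and $0<\tau\le3/2$, we also have
\begin{equation}\label{emp_explicit}
R(q)\ge\frac{\tau}{(1+2\tau)(r+\tau q)}\ \min_{|E|\le2q}\Big(\sum_{\om\notin E}\|a_\om\|\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
For the first inequality, evaluate $f$ on $E$ and run Algorithm \ref{algo} for $H_{-E}$ with $q$ samples.

For the second, apply Lemma \ref{lmm::key} with $J=\tau=1$. Given $\lambda\in\Lambda$, the set $E=\{\om:\lambda_\om>1/2\}$ has at most $2\sqrt3\,q\le4q$ elements. Also $H_{-E}=2H_\lambda D$ for a diagonal $D$ with entries in $[0,1]$. Lemma \ref{lmm::props}(ii) gives $\Phi_{H_{-E}}(q)\le4\Phi_{H_\lambda}(q)$, as required.

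For \eqref{emp_explicit}, combine Lemma \ref{lmm::key} for $J=1$ with Lemma \ref{lmm::props}(iii). Since $\tau\le3/2$, each $\lambda\in\Lambda$ has $\sum_\om\lambda_\om\le2q$. Under this constraint, $L_{H_\lambda}=\sum_\om(1-\lambda_\om)\|a_\om\|$ is smallest when $\lambda$ is the indicator of a set of at most $2q$ longest columns.
\end{proof}

\subsection{Sampling at a prescribed confidence level}

We return to the setting of Theorem \ref{thm::main} and let $\cT$ be the box. Let $\eps(q,\delta)$ be the infimum of all $\eps$ for which some algorithm that never makes more than $q$ calls has $\PP(\|\hat h-h(f)\|>\eps)\le\delta$ for all $f\in\cF_p(\cT)$.

\begin{theorem}\label{thm::confidence}
Suppose (A1) holds, $\cT$ is the box and $2\le p\le\infty$. For every $H$, every integer $q\ge1$ and $0<\delta\le1/8$,
\[
\eps(q,\delta)^2\asymp\Phi_H(q)+\Phi_H(0)\min\Big\{1,\frac{\log(1/\delta)}{q}\Big\}.
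\]
The upper bound holds without (A1).
\end{theorem}

\begin{proof}
We may assume $H\ne0$.

\emph{Upper bound.} Returning $a_Nf(x^*)$ gives squared error $\|Hv\|^2\le\Phi_H(0)$. This suffices if $q<C\log(2/\delta)$, with $C$ from Theorem \ref{thm::LM}. Otherwise let $(B,\rho)$ be optimal in \eqref{Phi}. If $B=0$, the same output suffices, so let $B\ne0$. The map $H\mapsto\Phi_H(0)^{1/2}$ is a norm and $\Phi_{H-B}(0)\le\Phi_H(q)\le\Phi_H(0)$. Hence $\Phi_B(0)\le4\Phi_H(0)$.

The semidefinite program defining $\Phi_B(0)$ is strictly feasible. By duality there is $\kappa\in[0,\infty)^\Omega$ with $B^\top B\preceq\diag(\kappa)$ and $\sum_\om\kappa_\om=\Phi_B(0)$; this is the Pietsch factorization of $B$. It follows that $b_\om=0$ when $\kappa_\om=0$, and that $\sum_\om b_\om b_\om^\top/\kappa_\om\preceq I$. Generate the vectors $Y_k$ of Algorithm \ref{algo} using $\rho'=\frac12(\rho+\kappa/\Phi_B(0))$ in place of $\rho$. Their covariance matrix is dominated by $\sum_\om b_\om b_\om^\top/\rho'_\om$. By Lemma \ref{lmm::props}(iv), its trace is at most $2q\Phi_H(q)$, and its operator norm is at most $2\Phi_B(0)\le8\Phi_H(0)$. Estimate their mean $Bv$ by Theorem \ref{thm::LM}. Since $\|(H-B)v\|^2\le\Phi_H(q)$, the upper bound follows.

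For the lower bound, fix an algorithm with $q$ calls, accuracy $\eps$ and failure probability $\delta$. It is enough to consider $p=\infty$. We bound $\eps^2$ from below by each of the two terms.

\emph{The first term.} Run the algorithm $40$ times. Let $\hat h_1$ be one of the outputs that lies within $2\eps$ of more than half of them, or the first output if there is none. By Hoeffding's inequality, $\|\hat h_1-h(f)\|\le3\eps$ except with probability at most $10^{-4}$.

Put $q'=40q$ and $\phi=\Phi_H(q')$. Independently, let $\hat h_2$ be the output of Algorithm \ref{algo} with budget $q'$ and an optimal pair. By Lemma \ref{lmm::props}(iv) we may take $\rho_\om\propto\|b_\om\|$ (any $\rho$ if $B=0$). Then $\phi=\Phi_{H-B}(0)+L_B^2/q'$ and $\|Y_k\|\le L_B$. The centered vectors $\zeta_k=Y_k-Bv$ satisfy $\E\|\zeta_k\|^2\le L_B^2$ and $\|\zeta_k\|\le2L_B$, so
\[
\E\Big\|\sum_k\zeta_k\Big\|^4\le q'\,\E\|\zeta_1\|^4+3q'(q'-1)\big(\E\|\zeta_1\|^2\big)^2\le4q'^2L_B^4 .
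\]
Write $e=\|\hat h_2-h(f)\|$. Then $\E e^2\le\phi$, and
\[
(\E e^4)^{1/4}\le\Phi_{H-B}(0)^{1/2}+\sqrt2\,L_B/\sqrt{q'}\le\sqrt{3\phi}.
\]
Return $\hat h_1$ if $\|\hat h_1-\hat h_2\|\le3\eps+\sqrt{90\phi}$, and $\hat h_2$ otherwise. When $\hat h_1$ is $3\eps$-accurate, the squared error is at most $9\eps^2+e^2\mathbf 1\{e^2>90\phi\}$. In all cases the error is at most $e+3\eps+\sqrt{90\phi}$. By independence, the mean squared error is at most
\[
9\eps^2+\frac{9\phi^2}{90\phi}+3\cdot10^{-4}(9\eps^2+91\phi)\le10\eps^2+0.13\,\phi .
\]
This procedure makes at most $2q'$ calls, and \eqref{tau} with $\tau=1/2$ gives $R(2q')\ge\phi/4$. Hence $\eps^2\gtrsim\phi\ge\Phi_H(q)/40$.

\emph{The second term.} The algorithm that returns $a_Nf(x^*)$ makes no calls and has squared error at most $\max_{\sigma\in[-1,1]^\Omega}\|H\sigma\|^2$. Taking $\tau=1$ and $q\downarrow0$ in \eqref{tau}, we see that
\begin{equation}\label{sigma}
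\|H\sigma\|^2\ge\Phi_H(0)/3\qquad\text{for some }\sigma\in[-1,1]^\Omega .
\end{equation}
Let $\beta^2=\min\{1/4,\log(1/\delta)/(10q)\}$, $\beta>0$. Consider the models $f_y$ from the proof of Theorem \ref{thm::main} with $t\equiv1$, under two priors. In both the signs $\xi_{\om l}$ are independent, with means $\beta\sigma_\om$ in the first and $-\beta\sigma_\om$ in the second. As $J\to\infty$, $h(f_y)$ tends in probability to $\beta H\sigma$ and $-\beta H\sigma$, respectively. Since $x\log\frac{1+x}{1-x}\le3x^2$ for $|x|\le1/2$, the chain rule bounds the Kullback--Leibler divergence between the two laws of the seed and the answers by $3q\beta^2$.

If $\eps<\beta\|H\sigma\|$, the sign of $\langle\hat h,H\sigma\rangle$ distinguishes the priors with error probabilities summing to at most $2\delta+o(1)$. Theorem \ref{thm::BH} then gives $4\delta\ge e^{-3q\beta^2}\ge\delta^{0.3}$, which is false for $\delta\le1/8$. Therefore $\eps^2\ge\beta^2\Phi_H(0)/3$.
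\end{proof}

\section{Examples}\label{sec::examples}

In this section $\cT$ is the box. The program \eqref{Phi} has exponential size in general, but symmetry can reduce it to a one-line allocation problem.

\begin{lemma}\label{lmm::blocks}
Suppose the nonzero columns of $H$ are split into blocks $\Omega_j$ that span mutually orthogonal subspaces, of dimensions $d_j$ and with orthogonal projections $\Pi_j$. Put $L_j=\sum_{\om\in\Omega_j}\|a_\om\|$, and assume
\begin{equation}\label{isotropy}
\sum_{\om\in\Omega_j}\frac{a_\om a_\om^\top}{\|a_\om\|}=\frac{L_j}{d_j}\,\Pi_j .
\end{equation}
Then for $q\ge0$,
\[
\Phi_H(q)=\min_{q_j\ge0,\ \sum_jq_j=q}\ \sum_j\frac{L_j^2}{d_j+q_j}.
\]
For $q>0$ and a minimizing allocation, an optimal pair is $b_\om=\frac{q_j}{d_j+q_j}a_\om$, $\rho_\om=\frac{q_j}{q}\frac{\|a_\om\|}{L_j}$ for $\om\in\Omega_j$.
\end{lemma}

\begin{proof}
Let $H_j$ retain only the columns in $\Omega_j$. By \eqref{isotropy}, the matrix with columns $a_\om/\|a_\om\|^{1/2}$, $\om\in\Omega_j$, has squared operator norm $L_j/d_j$. Hence $\tr(H_j\Sigma H_j^\top)\le(L_j/d_j)\sum_{\om\in\Omega_j}\|a_\om\|\Sigma_{\om\om}\le L_j^2/d_j$ for $\Sigma\in\cC$. Cross terms between blocks vanish by orthogonality. So the stated pair has
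\[
F_q\le\sum_j\frac{d_jL_j^2+q_jL_j^2}{(d_j+q_j)^2}=\sum_j\frac{L_j^2}{d_j+q_j}.
\]
Conversely, take $c_\om$ and $\Sigma$ as in the proof of Lemma \ref{lmm::props}(iii), with $t\equiv1$. Given $(B,\rho)$, put $\beta_j=\sum_{\om\in\Omega_j}\langle b_\om,c_\om\rangle$ and $q_j=q\sum_{\om\in\Omega_j}\rho_\om$. Multiplied on the right by $\Pi_j$, the matrix in \eqref{gram} has rank at most $d_j$ and trace $L_j-\beta_j$. Therefore
\[
F_q\ge\sum_j\Big(\frac{(L_j-\beta_j)^2}{d_j}+\frac{\beta_j^2}{q_j}\Big)\ge\sum_j\frac{L_j^2}{d_j+q_j},\qquad\sum_jq_j\le q.
\]
The case $q=0$ follows from Lemma \ref{lmm::props}(i).
\end{proof}

\subsection{Marginal Shapley values}

The Shapley columns are $a_N=-a_\varnothing=\mathbf 1_N/n$ and
\begin{equation}\label{shapcols}
a_S=\binom ns^{-1}\Big(\frac{\mathbf 1_S}{s}-\frac{\mathbf 1_{N\setminus S}}{n-s}\Big),\qquad0<s=|S|<n .
\end{equation}
The norms of the columns \eqref{shapcols} add up to $\ell(n):=\sum_{s=1}^{n-1}\sqrt{n/(s(n-s))}$, and
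\begin{equation}\label{ell}
2(n-1)\le\ell(n)^2\le\pi^2(n-1),\qquad\ell(n)\sim\pi\sqrt n\quad(n\to\infty).
\end{equation}
Indeed, let $n\ge2$. Each summand is at least $2/\sqrt n$. By convexity,
\[
\ell(n)\le\sqrt n\int_{1/2}^{n-1/2}\frac{dx}{\sqrt{x(n-x)}}=\sqrt n\Big(\pi-4\arcsin\frac1{\sqrt{2n}}\Big)\le\pi\sqrt n-2\sqrt2\le\pi\sqrt{n-1}.
\]
Finally, $\ell(n)/\sqrt n$ is a Riemann sum for $\int_0^1(x(1-x))^{-1/2}dx=\pi$.

The columns \eqref{shapcols} with sizes in any prescribed nonempty set satisfy \eqref{isotropy} with dimension $n-1$. This is because the left side of \eqref{isotropy} commutes with all permutations and annihilates $\mathbf 1_N$. It is thus a multiple of the projection onto $\mathbf 1_N^\perp$, and its trace determines the multiple.

\begin{corollary}\label{cor::shapley}
Under (A1), for integers $q\ge1$ and $0<\delta\le1/8$, the Shapley value satisfies
\[
R(q)\asymp\frac{n}{n+q},\qquad\eps(q,\delta)^2\asymp\min\Big\{1,\frac{n+\log(1/\delta)}{q}\Big\}.
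\]
If $n\to\infty$ and $q/n\to\infty$, then $R(q)\sim\pi^2n/q$. The upper bounds hold for any $P_X$.
\end{corollary}

\begin{proof}
We have $L_H=\ell(n)+n^{-1/2}\ge\sqrt n$. In Lemma \ref{lmm::blocks}, give the budget $q/n$ to the block $\{\varnothing\}$ and the rest to the columns \eqref{shapcols}. With \eqref{ell} and Lemma \ref{lmm::props}(iii), this yields
\begin{equation}\label{shapPhi}
\frac n{n+q}\le\Phi_H(q)\le\frac{\pi^2n+1}{n+q},\qquad q\ge0.
\end{equation}
Now apply Theorems \ref{thm::main} and \ref{thm::confidence}.
\end{proof}

\subsection{Marginal Owen and two-step Shapley values}

For a partition $\cP$, define
\[
\Psi(q)=\min_{q_j\ge0,\ \sum_jq_j\le q}\ \sum_{j:\,s_j\ge2}\frac{s_j-1}{s_j-1+q_j}.
\]

\begin{corollary}\label{cor::owen}
Under (A1), for every partition and every integer $q\ge1$, the Owen and two-step Shapley values satisfy
\[
R(q)\asymp\frac m{m+q}+\Psi(q).
\]
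If all groups have the same size $s\ge2$ and $0<\delta\le1/8$, then
\[
R(q)\asymp\frac{mn}{n+q},\qquad\eps(q,\delta)^2\asymp m\min\Big\{1,\frac{n+\log(1/\delta)}q\Big\},
\]
and $R(q)\sim\pi^2mn/q$ when $s\to\infty$ and $q/n\to\infty$.
\end{corollary}

\begin{proof}
Write $H=H^0+H^1$, where $H^0$ keeps the columns indexed by unions of groups. For both values, these unions contribute $\varphi_j[M,v^\cP]/s_j$ to each $i\in S_j$. Thus $H^0$ is the $m$-player Shapley matrix followed by the contraction $(Vz)_i=z_j/s_j$, $i\in S_j$. Its columns are constant on each group.

Every other nonzero column is indexed by a coalition $Q_A\cup T$ with $\varnothing\ne T\subsetneq S_j$ and $j\notin A$. It is the Shapley column of $T$ on the player set $S_j$, extended by zero and multiplied by a weight. The weight is $w(A,M)$ for the Owen value and $\mathbf 1\{A=\varnothing\}$ for the two-step Shapley value. In both cases the weights sum to $1$ over $A$. So Lemma \ref{lmm::blocks} applies to $H^1$ with $d_j=s_j-1$ and $L_j=\ell(s_j)$, and \eqref{ell} gives $2\Psi\le\Phi_{H^1}\le\pi^2\Psi$.

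For the upper bound, take the pair of Lemma \ref{lmm::blocks} for $H^1$, and the image under $V$ of the Shapley pair for $H^0$. Add the two matrices $B$ and average the two sampling laws. The two bias matrices have orthogonal ranges and the variance terms double, so \eqref{shapPhi} gives
\[
\Phi_H(q)\le2\,\frac{\pi^2m+1}{m+q}+2\pi^2\Psi(q).
\]
For the lower bound, let $m_1$ be the number of singleton groups. In the column of $Q_A$, each entry on $S_j$ has absolute value at least $\binom m{|A|}^{-1}/(ms_j)$. Hence $L_{H^0}^2\ge\sum_j1/s_j\ge m_1$. Lemma \ref{lmm::props}(ii) and (iii) give $\Phi_H(q)\ge\max\{m_1/(m+q),\,2\Psi(q)\}$. Each term of $\Psi(q)$ is at least $1/(1+q)$, so $\Psi(q)\ge(m-m_1)/(m+q)$. This proves $\Phi_H(q)\asymp m/(m+q)+\Psi(q)$ for $q>0$, and by continuity for $q=0$.

For equal groups, convexity gives $\Psi(q)=m(n-m)/(n-m+q)$. Also $L_H=m\ell(s)+L_{H^0}$, with $L_{H^0}\le\ell(m)+1$. All claims now follow from Theorems \ref{thm::main} and \ref{thm::confidence}.
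\end{proof}

\begin{remark}\rm
The samplers behind these bounds on $R(q)$ need $O(n)$ operations per model call. For a column of $H^1$, one draws a group $j$, then $A$ according to its weight, then a size $k$ with probability proportional to $(k(s_j-k))^{-1/2}$, and finally a uniform $k$-subset $T$ of $S_j$. The allocation in Lemma \ref{lmm::blocks} is $q_j=\max\{0,cL_j-d_j\}$, with $c$ chosen to exhaust the budget.
\end{remark}

\begin{remark}\rm
The freedom to choose $B\ne H$ can gain a power of $n$. Take $k$ pairs and one group of size $k^3+1$, and let $q=2k^2$. Spending the budget on the pairs gives $\Psi(q)\le3/2$, so $R(q)\lesssim1$. Now run Algorithm \ref{algo} with $B=cH$, for any scalar $c$ and any admissible $\rho$. On a model with $|f|=1$ and $v=0$, its error is at least $c^2L_H^2/q\ge c^2k$. On a model with $v=\sigma$ from \eqref{sigma}, its error is at least $(1-c)^2\Phi_H(0)/3\ge2(1-c)^2k/3$. Thus unbiased importance sampling, even after rescaling, has worst-case error at least $k/6\asymp n^{1/3}$.
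\end{remark}

\subsection{Shapley values from exact value queries}

Let $P_X$ be a point mass that differs from $x^*$ in every coordinate. The set $\Omega$ of Section \ref{sec::empirical} is then in bijection with $2^N$, and a model call is a value query to an arbitrary game $v:2^N\to[-1,1]$. This is the setting of \cite{OFA,Adalina}. The upper bounds of Corollary \ref{cor::shapley} apply to it, with one more query for $v(N)$. We now find the optimal mean squared error here as well.

\begin{corollary}\label{cor::exact}
For the Shapley value of games $v:2^N\to[-1,1]$ and integers $4\le q\le2^{n-2}$,
\[
R(q)\asymp\frac{n-\log_2q}{n+q}.
\]
If $n\to\infty$, $q/n\to\infty$ and $\log q=o(n)$, then $R(q)\sim\pi^2n/q$.
\end{corollary}

\begin{proof}
\emph{Upper bound.} Let $u=(\frac n2\log(2^{n+3}/q))^{1/2}$. Query $\varnothing$, $N$ and all $S$ with $\big||S|-n/2\big|\ge u$. By Hoeffding's inequality this takes at most $2+q/4$ queries. At most $2u+1$ sizes remain, and they carry the smallest summands of $\ell(n)$. So the remaining columns have total norm $L'\le(2u+1)\ell(n)/(n-1)$, and \eqref{ell} gives $L'^2\lesssim n-\log_2q$. By Lemmas \ref{lmm::upper} and \ref{lmm::blocks}, a further $\lfloor q/4\rfloor$ samples give error at most $L'^2/(n-1+\lfloor q/4\rfloor)$.

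\emph{Lower bound.} Let $|E|\le2q=\eta2^n$, so that $2^{-n}\le\eta\le1/2$. Let $P_\theta$ be the law of a random coalition that contains each player independently with probability $\theta$. Every $S\subseteq N$ has $\|a_S\|\ge n^{-1/2}\binom n{|S|}^{-1}$, and $\binom n{|S|}^{-1}=(n+1)\int_0^1P_\theta(\{S\})\,d\theta$. Hence
\[
\sum_{S\notin E}\|a_S\|\ge\sqrt n\int_0^1\big(1-P_\theta(E)\big)\,d\theta .
\]
By Cauchy--Schwarz, $P_\theta(E)^2\le|E|(\theta^2+(1-\theta)^2)^n\le\eta\,e^{n(2\theta-1)^2}$. So $P_\theta(E)\le\eta^{1/4}\le2^{-1/4}$ on an interval of length $\sqrt{\log(1/\eta)/(2n)}$ centered at $1/2$. Therefore $(\sum_{S\notin E}\|a_S\|)^2\gtrsim\log(1/\eta)\asymp n-\log_2q$. Apply \eqref{emp_explicit} with $\tau=1$ and $r=n$.

\emph{The constant.} Lemmas \ref{lmm::upper} and \ref{lmm::props}(iii) give $R(q)\le(\ell(n)+2n^{-1/2})^2/q\sim\pi^2n/q$. Conversely, fix $\theta\in(0,1/2)$. Each size $s\in[\theta n,(1-\theta)n]$ has at least $2^{\theta n}$ coalitions, so a set $E$ with $|E|\le2q$ contains a uniformly vanishing fraction of them. Hence
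\[
\sum_{S\notin E}\|a_S\|\ge(1-o(1))\sqrt n\int_\theta^{1-\theta}\frac{dx}{\sqrt{x(1-x)}}.
\]
Use \eqref{emp_explicit} with $r=n$ and $\tau=\sqrt{n/(2q)}$, and then let $\theta\downarrow0$.
\end{proof}

\appendix
\section*{Appendix}
\section{Quoted results}

\begin{theorem}[Fan \cite{Fan}]\label{thm::fan}
Let $\mathcal X$ be a nonempty convex set and $\mathcal Y$ a nonempty compact convex set, both in Euclidean spaces. Let $F:\mathcal X\times\mathcal Y\to\R$ be convex in $x$, and concave and continuous in $y$. Then $\inf_x\max_yF=\max_y\inf_xF$.
\end{theorem}

\begin{theorem}[Lugosi and Mendelson \cite{LM}]\label{thm::LM}
There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and $q\ge C\log(2/\delta)$, some estimator $\hat\mu$ has the following property. For any i.i.d.\ vectors $Y_1,\dots,Y_q\in\R^d$ with mean $\mu$ and covariance matrix $\Xi$, with probability at least $1-\delta$,
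\[
\|\hat\mu(Y_1,\dots,Y_q)-\mu\|^2\le\frac Cq\big(\tr\Xi+\|\Xi\|\log(2/\delta)\big).
\]
\end{theorem}

\begin{theorem}[Bretagnolle and Huber; see {\cite[Lemma 2.6]{Tsybakov}}]\label{thm::BH}
For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P\,\|\,P'))$.
\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{Aronow} P.~M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

\bibitem{Castro} J. Castro, D. G\'omez and J. Tejada. Polynomial calculation of the Shapley value based on sampling. \emph{Computers \& Operations Research} 36, 2009.

\bibitem{CVV} J. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. \emph{NeurIPS}, 2020.

\bibitem{Chen} T. Chen et al. A unified framework for provably efficient algorithms to estimate Shapley values. 2025.

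\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 1953.

\bibitem{SHAPIQ} F. Fumagalli, M. Muschalik, P. Kolpaczki, E. H\"ullermeier and B. Hammer. SHAP-IQ: Unified approximation of any-order Shapley interactions. \emph{NeurIPS}, 2023.

\bibitem{GillLevit} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{Heinrich} S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 2018.

\bibitem{Kamijo} Y. Kamijo. A two-step Shapley value for cooperative games with coalition structures. \emph{Int. Game Theory Rev.} 11, 2009.

\bibitem{KMFR} K. Kotsiopoulos, A. Miroshnikov, K. Filom and A. Ravi Kannan. Approximation of group explainers with coalition structure using Monte Carlo sampling on the product space of coalitions and features. arXiv:2303.10216, 2023.

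\bibitem{OFA} W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. \emph{NeurIPS}, 2024. arXiv:2410.23808.

\bibitem{Adalina} W. Li, Y. Yu and B.~K.~H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. \emph{ICML}, 2026. arXiv:2604.08438.

\bibitem{EASE} Z. Liu, K. Lee, Y. Zhang and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.

\bibitem{LundbergLee} S.~M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.

\bibitem{Mathe} P. Math\'e. The optimal error of Monte Carlo integration. \emph{J. Complexity} 11, 1995.

\bibitem{MuscoWitter} C. Musco and R.~T. Witter. Provably accurate Shapley value estimation via leverage score sampling. \emph{ICLR}, 2025.

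\bibitem{Nesterov} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.

\bibitem{Owen} G. Owen. Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}, Springer, 1977.

\bibitem{Rietz} R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 1974.

\bibitem{Shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953.

\bibitem{Strumbelj} E. \v{S}trumbelj and I. Kononenko. Explaining prediction models and individual predictions with feature contributions. \emph{Knowl. Inf. Syst.} 41, 2014.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Uribarri} G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

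\bibitem{Witter} R.~T. Witter, Y. Liu and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. 2025.

\end{thebibliography}
\end{document}
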